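# Global Stability Properties of Bounded Extremum Seeking without a High-Frequency Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariable bounded extremum seeking with distinct commensurate dither frequencies is shown to be uniformly globally ultimately bounded at every base frequency and every gain. The admissible costs include all strongly convex functions with bounded Hessian, for which the ultimate bound shrinks to the minimizer as the frequency grows. The proof replaces Lie-bracket approximation by a descent inequality valid on slopes of any steepness. With gains proportional to the dither frequencies, the boundedness result extends to all polynomial costs with positive definite leading form. The same inequality gives global exponential stabilization, and a self-tuning gain, for fully actuated plants with linearly bounded drift and an unknown, bounded, uniformly invertible and Lipschitz input matrix.

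## I. Introduction

Consider the extremum seeking system
$$
\dot x(t)=\sqrt\omega\,U\big(\omega t,kJ(x(t))\big),\qquad U(s,\psi):=\operatorname{Re}\sum_{j=1}^l c_j e^{\mathrm i(\kappa_js+\nu_j\psi)}. \tag{S}
$$
Here $x(t)\in\mathbb R^n$ is the state, $J$ an unknown cost, $\omega>0$ the base frequency and $k>0$ the gain. The dithers are specified by directions $c_j\in\mathbb C^n$, distinct positive integers $\kappa_j$ and relative gains $\nu_j>0$. Their common period is $T:=2\pi/\omega$. The associated Lie-bracket system is the gradient flow
$$
\dot{\bar x}(t)=-kQ\nabla J(\bar x(t)),\qquad Q:=\sum_{j=1}^l\frac{\nu_j}{2\kappa_j}\operatorname{Re}(c_jc_j^*). \tag{LBS}
$$
The best-known instance is the *bounded extremum seeking* law of Scheinker and Krstić [2],
$$
\dot x_j=\sqrt{\alpha\kappa_j\omega}\,\cos\big(\kappa_j\omega t+kJ(x)\big),\qquad j=1,\dots,n,\quad \alpha>0. \tag{1}
$$

Stability of (S) is usually inferred from that of (LBS). The conclusion is then semi-global: a compact set of initial states is fixed first, and $\omega$ is chosen large afterwards [2], [3]. Explicit frequency thresholds for quadratic costs of one or two variables are derived in [5], [6]. A nonlocal analysis without averaging appears in [7] for a different, scalar law.

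Two recent works obtain global conclusions at a fixed, sufficiently high frequency. Weber, Gharesifard and Ebenbauer [1] transfer global exponential stability from the Lie-bracket system. Abdelgalil and Poveda [4] transfer global practical stability. Both need vector fields that are globally Lipschitz, at least outside a ball. For (S) this forces $\nabla J$ to be bounded, which excludes even quadratic costs. Such costs are treated in [4] by a law with unbounded update rates.

A sharper approximation theorem cannot remove this restriction. The speed of (S) is bounded, whereas that of (LBS) grows with $\|\nabla J\|$, so their solutions separate on steep slopes. Yet there are signs that stability needs much less than approximation. For the example in [1], the sufficient frequency is about $10^{66}$, while the reported simulation converges at $\omega=200$. The dependence of the frequency on the gain also complicates the self-tuning controllers sought in [1], [8].

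We therefore ask whether a high frequency is needed for global stability at all. For (1) on strongly convex costs with bounded Hessian, we prove that it is not. Every choice of $k$ and $\omega$ gives uniform global ultimate boundedness, and a high frequency serves only to make the residual set small. We know of no earlier global result for (1) on a multivariable quadratic cost, even at high frequency.

The result depends on the relative gains, which we take to be equal or proportional to the frequencies. We show that another choice can climb forever although (LBS) descends.

Phase locking, which governs steep slopes, goes back to Adler [11]. Its use as a barrier is familiar from sliding mode designs with periodic switching functions [12], and our treatment of proportional gains uses that idea. For the standard law (1) in several variables there is no such barrier. We use a holomorphic weight and the argument of a polynomial on the unit circle instead.

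## II. Main Results

We impose two conditions on the dithers.

**Assumption 1 (Frequencies and directions).** The integers $\kappa_j$ satisfy $1\le\kappa_1<\dots<\kappa_l$. The real and imaginary parts of $c_1,\dots,c_l$ span $\mathbb R^n$.

The spanning condition says that $Q$ is positive definite.

**Assumption 2 (Relative gains).** One of the following holds.

- **(E)** *Equal gains:* $\nu_j=1$ for all $j$. In this case put $q:=l$.
- **(P)** *Proportional gains:* $\nu_j=\kappa_j$ for all $j$. In this case put $q:=1$.

The law (1) satisfies (E) with $q=n$. Define
$$
V:=1+\sum_j\|c_j\|,\qquad R:=2\pi V,\qquad \mathcal B:=\{y\in\mathbb R^n:\|y\|\le R\}.
$$
In the variables $s=\omega t$ and $y=\sqrt\omega\,(x-x_0)$, and with a measurable disturbance $d$ added, (S) takes the form
$$
y'(s)=U\big(s,\Psi(y(s))\big)+d(s),\qquad y(s_0)=0. \tag{2}
$$
Averaging applies to (2) when $\nabla\Psi$ is small. Our first result has no such requirement.

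**Theorem 1 (Descent over one period).** *Under Assumptions 1 and 2 there is an $\varepsilon\in(0,1]$, depending only on $U$, with the following property. Let $\Psi\in C^1(\mathcal B)$ and $M:=\|\nabla\Psi(0)\|>0$. Suppose that*
$$
\sup_{y\in\mathcal B}\|\nabla\Psi(y)-\nabla\Psi(0)\|\le\varepsilon\min\{M,M^{1/q}\},\qquad
\sup_s\|d(s)\|\le\varepsilon\min\{M,M^{1/q-1}\}. \tag{3}
$$
*Then, for every $s_0$, the solution of (2) stays in $\mathcal B$ on $[s_0,s_0+2\pi]$ and satisfies*
$$
\Psi(y(s_0+2\pi))\le\Psi(0)-\varepsilon\min\{M^2,1\}. \tag{4}
$$

All proofs are collected in Appendix B.

For small $M$, inequality (4) is the decrease predicted by (LBS). For large $M$, the cost still drops by a fixed amount in each period. To use this everywhere outside a compact set, we restrict the curvature of the cost at infinity.

**Assumption 3 (Cost).** The function $J\in C^2(\mathbb R^n)$ is radially unbounded, $\liminf_{\|x\|\to\infty}\|\nabla J(x)\|>0$, and
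$$
\lambda_\infty:=\limsup_{\|x\|\to\infty}\frac{\|\nabla^2J(x)\|}{\|\nabla J(x)\|^{1/q}}<\infty .
$$

Convexity is not required. One has $\lambda_\infty=0$ whenever the Hessian is bounded and $\|\nabla J\|\to\infty$. Under (P), one also has $\lambda_\infty=0$ for every nonconstant polynomial with positive definite leading form.

Write $J^+(x):=\max\{J(z):\|z-x\|\le R/\sqrt\omega\}$.

**Theorem 2 (Global stability).** *Let Assumptions 1–3 hold and let $k>0$. There is an $\omega^\star\ge0$, **equal to zero if $\lambda_\infty=0$**, with the following property. For every $\omega>\omega^\star$ there are $\bar J\in\mathbb R$ and $\delta>0$ such that all solutions of (S) satisfy*
$$
J(x(t))\le\max\Big\{\bar J,\ J^+(x(t_0))-\delta\Big\lfloor\frac{t-t_0}{T}\Big\rfloor\Big\}\qquad\text{for all }t\ge t_0 . \tag{5}
$$
*Moreover:*

1. *Any number exceeding all critical values of $J$ can serve as $\bar J$ for all sufficiently large $\omega$.*
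2. *Suppose that $\|\nabla^2J\|\le L$ and $\|\nabla J\|^2\ge2\mu(J-\min J)$ with $L,\mu>0$. Then, for all $k,\omega>0$ and with $C:=R/\varepsilon$, one may take*
$$
\bar J=\min J+\frac{3C^2L^2}{\mu\omega}\max\Big\{1,\frac{CkL}{\omega}\Big\}^{2q-2}. \tag{6}
$$
3. *Under (P), the numbers $\omega^\star$ and $\bar J$ and the threshold in 1) can be chosen independently of $k$. In addition, there is a $\bar d>0$ such that (5) persists when any measurable disturbance bounded by $\bar d$ is added to (S).*

Estimate (5) gives uniform global ultimate boundedness. If every critical point is a global minimizer, statement 1) gives global practical asymptotic stability of the set of minimizers. Statement 2) applies to every $\mu$-strongly convex cost with bounded Hessian.

Neither Assumption 2 nor the restriction of the disturbance statement to (P) can be dropped.

**Proposition 1 (Role of the relative gains).** *Let $k,\omega>0$ be arbitrary.*

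1. *Let $n=l=3$, $(\kappa_j)=(1,2,3)$, $(\nu_j)=(2,1,3)$ and $c_j=\sqrt{2\kappa_j/\nu_j}\,\mathbf e_j$, so that $Q=I$. There is a linear cost for which $J(x(t))\to+\infty$ along every solution of (S).*
2. *Let $n\ge2$ and $J(x)=\frac12\|x\|^2$. For every $\bar d>0$, there is an additive disturbance bounded by $\bar d$ under which (1) has an unbounded solution.*

We now turn to stability in the sense of Lyapunov. Consider
$$
\dot x=f(t,x)+B(t)u,\qquad u=\sqrt\omega\,\|x\|\,U(\omega t,k\log\|x\|), \tag{7}
$$
with $u=0$ at $x=0$. This feedback is of the logarithmic type used in [1], [9], [10].

**Assumption 4 (Plant).** The map $f$ is continuous and locally Lipschitz in $x$. For some $L\ge1$, one has $\|f(t,x)\|\le L\|x\|$, the matrix $B(t)\in\mathbb R^{n\times n}$ is $L$-Lipschitz in $t$, and $\|B(t)\|,\|B(t)^{-1}\|\le L$.

**Theorem 3 (Global uniform exponential stability).** *Under Assumptions 1, 2 and 4 there is a $\Gamma$, depending only on $U$ and $L$, with the following property. If*
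$$
k\ge\Gamma,\qquad \omega\ge\Gamma k^{(2q-2)/(2q-1)}, \tag{8}
$$
*then all solutions of (7) satisfy, for $t\ge t_0$,*
$$
\|x(t)\|\le2\|x(t_0)\|e^{-\beta(t-t_0)},\qquad \beta:=\frac{\varepsilon}{2\pi}\min\Big\{\frac{k}{L^2},\frac{\omega}{k}\Big\}.
$$

Under (P), one frequency works for all sufficiently large gains. Under (E), the required frequency grows sublinearly in the gain. In both cases the diagonal $k=\omega$ eventually satisfies (8). This permits an adaptation law in the spirit of Willems and Byrnes [13].

**Lemma 1 (Self-tuning gain).** *Let Assumptions 1, 2 and 4 hold, with $L$ unknown. Set*
$$
\dot w=\|x\|^2,\qquad w(t_0)>0,\qquad t_{m+1}:=t_m+2\pi/w(t_m),
$$
*and apply (7) with $k=\omega=w(t_m)$ on $[t_m,t_{m+1})$. For every initial state, $t_m\to\infty$, $x(t)\to0$, $u(t)\to0$, and $w(t)$ has a finite limit.*

## III. Example

The scalar example of [1] can be solved exactly. It shows how far the stability region extends beyond the range in which approximation is guaranteed.

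**System Dynamics.** For $a\in\mathbb R$ and $b\ne0$, consider
$$
\dot x=ax+bu,\qquad u=\sqrt{\omega k}\,|x|\cos\big(\omega t+\log(\tfrac12x^2)\big). \tag{9}
$$
As in [1], the gain $k$ now scales the amplitude. We have reversed the sign of the sine dither printed there. This orientation yields the intended Lie-bracket system $\dot{\bar x}=(a-b^2k)\bar x$.

**Proposition 2 (Exact stability region and self-tuning).**

1. *Let $a,k,\omega>0$ and*
$$
\beta:=\tfrac12\Big(\omega-\sqrt{\max\{0,(\omega+2a)^2-4b^2k\omega\}}\Big).
$$
*Every nonzero solution of (9) satisfies $e^{-\pi}\le e^{\beta(t-t_0)}|x(t)|/|x(t_0)|\le e^{\pi}$. The origin is therefore globally uniformly exponentially stable exactly when $b^2k>a+a^2/\omega$.*
2. *Let $a\in\mathbb R$, $b\neq0$ and $\omega>0$ be arbitrary and fixed. Adapt the gain by $\dot k=x^2$ with $k(t_0)>0$. Then every solution is defined for all $t\ge t_0$, $x(t)\to0$, and $k(t)$ has a finite limit.*

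**Observations.** For the values $a=2$, $b=-3$, $k=\frac12$ used in [1], the exact threshold is $\omega=1.6$. At $\omega=200$ the decay rate is about $2.51$, compared with $2.5$ for the Lie-bracket system. Statement 2) meets the scalar control objective of [8] at any fixed dither frequency, with a controller different from the one proposed there.

## IV. Discussion and Outlook

The proofs of Theorems 2 and 3 iterate a finite-time estimate that is uniform in the initial state, as in [1]. The estimate in [1] compares two trajectories, whereas Theorem 1 compares two values of the cost. It therefore remains available where the trajectories of (S) and (LBS) separate.

The Lie-bracket system does not determine the behavior on steep slopes. After rescaling the $c_j$, the tunings (E), (P) and that of Proposition 1 all have the same Lie-bracket system. On $J=\frac12\|x\|^2$ in several variables, the first is globally ultimately bounded but has no global disturbance margin, while the second has a positive margin. The third can ascend a linear cost.

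Several limitations remain. The constant $\varepsilon$ is obtained partly by compactness, so (6) gives the dependence on $k,\omega,L,\mu$ but no numerical value. The frequencies must be commensurate, and Theorem 3 requires full actuation. We also do not know the largest cost growth that the undisturbed law (1) tolerates, and the exponent $1/n$ in Assumption 3 may be improvable.

## Appendix A: Auxiliary Results

Let Assumptions 1 and 2 hold. For $p\in\mathbb R^n$ and a bounded measurable function $\xi$, consider the scalar equation
$$
\psi'(s)=p^\top U(s,\psi(s))+\xi(s) \tag{10}
$$
on $I:=[s_0,s_0+2\pi]$. We write $\Delta\psi:=\psi(s_0+2\pi)-\psi(s_0)$, and likewise for other functions on $I$. With $\xi=0$, equation (10) describes a linear cost exactly.

**Lemma 2 (Descent on every linear cost).** *If $p\ne0$ and $\xi=0$, then every solution of (10) satisfies $\Delta\psi<0$.*

**Lemma 3 (Descent on steep slopes).** *There are $M_1\ge1$ and $\varepsilon_1>0$, depending only on $U$, such that $\|p\|\ge M_1$ and $\sup|\xi|\le\varepsilon_1\|p\|^{1/q}$ imply $\Delta\psi\le-\varepsilon_1$ for every solution of (10).*

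We also use the following published inequality.

**Lemma 4 (Turán–Nazarov inequality [14]).** *There is an absolute constant $A$ such that, for every polynomial $P(z)=\sum_{j=1}^l\gamma_jz^{\kappa_j}$ and every set $Z\subset I$ of Lebesgue measure $|Z|>0$,*
$$
\|P\|_1:=\sum_j|\gamma_j|\le(A/|Z|)^{l-1}\sup_{s\in Z}|P(e^{\mathrm is})|.
$$

## Appendix B: Proofs

### 1. Proofs of Main Results

**Proof of Theorem 1.** Condition (3) gives $\|d\|\le1$. Hence $\|y'\|\le V$, and $y$ stays in $\mathcal B$ on $I$.

Put $p:=\nabla\Psi(0)$, $\psi:=\Psi\circ y$ and $\psi_0:=\Psi(0)$. Then $\psi$ solves (10) with $\xi=p^\top d+(\nabla\Psi(y)-p)^\top y'$, and
$$
|\xi|\le\varepsilon(1+V)\min\{M,M^{1/q}\}. \tag{11}
$$
We treat three ranges of $M$. Each imposes only upper bounds on $\varepsilon$, and all constants depend only on $U$.

*Small slopes.* Let $M\le1$ and $Y(s):=\int_{s_0}^sU(\sigma,\psi_0)\,d\sigma$. Since $\|\nabla\Psi\|\le2M$ and $\|d\|\le\varepsilon M$, we obtain in turn
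$$
\psi-\psi_0=O(M),\qquad y=Y+O(M),\qquad \psi-\psi_0=Y^\top p+O(M^2+\varepsilon M).
$$
Let $g_j(s):=\operatorname{Im}\big(c_je^{\mathrm i(\kappa_js+\nu_j\psi_0)}\big)$. Then $\partial_\psi U(\cdot,\psi_0)=-\sum_j\nu_jg_j$, and $Y$ differs from $\sum_jg_j/\kappa_j$ by a constant. Therefore
$$
y(s_0+2\pi)\overset{(a)}=\int_I\partial_\psi U(s,\psi_0)\,Y(s)^\top p\,ds+O(M^2+\varepsilon M)\overset{(b)}=-2\pi Qp+O(M^2+\varepsilon M).
$$
Step (a) uses Taylor's formula and $Y(s_0+2\pi)=0$. Step (b) uses $\int_Ig_j=0$, $\int_Ig_jg_m^\top=0$ for $j\ne m$, and $\int_Ig_jg_j^\top=\pi\operatorname{Re}(c_jc_j^*)$.

It follows that
$$
\Delta\psi\le p^\top y(s_0+2\pi)+\varepsilon M\|y(s_0+2\pi)\|\le-2\pi\lambda_{\min}(Q)M^2+O(M^3+\varepsilon M^2).
$$
Thus there is an $M_0\in(0,1]$ such that (4) holds for $M\le M_0$ and all sufficiently small $\varepsilon$.

*Large slopes.* For $M\ge M_1$, Lemma 3 and (11) give (4) whenever $\varepsilon(1+V)\le\varepsilon_1$.

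*Intermediate slopes.* For $\xi=0$, the increment $\Delta\psi$ is continuous in $(p,s_0,\psi_0)$ and $2\pi$-periodic in $s_0$ and $\psi_0$. By Lemma 2 and compactness, it is at most $-2\delta_0$ for some $\delta_0>0$ whenever $M_0\le\|p\|\le M_1$.

By (11) and Grönwall's lemma, the term $\xi$ changes this increment by at most
$$
2\pi\varepsilon(1+V)M_1\exp\Big(2\pi M_1\sum_j\nu_j\|c_j\|\Big).
$$
Choosing $\varepsilon\le\delta_0$ so that this quantity is at most $\delta_0$ gives (4). ∎

**Proof of Theorem 2.** Let $C=R/\varepsilon$, and let $L_\omega(x)$ be the maximum of $\|\nabla^2J\|$ on the closed ball of radius $R/\sqrt\omega$ about $x$. Define
$$
\mathcal S_\omega:=\Big\{x:\ \|\nabla J(x)\|\le\frac{CL_\omega(x)}{\sqrt\omega}\max\Big\{1,\frac{CkL_\omega(x)}{\omega}\Big\}^{q-1}\Big\}.
$$
This set is closed and contains all critical points.

*Descent outside $\mathcal S_\omega$.* Suppose $x(t)\notin\mathcal S_\omega$, and put $\Psi(y):=kJ(x(t)+y/\sqrt\omega)$. Then $M=k\|\nabla J(x(t))\|/\sqrt\omega$, and on $\mathcal B$
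$$
\|\nabla\Psi(y)-\nabla\Psi(0)\|\le\varepsilon\,CkL_\omega(x(t))/\omega\le\varepsilon\min\{M,M^{1/q}\}.
$$
Theorem 1 yields
$$
J(x(t+T))\le J(x(t))-\varepsilon\min\big\{k\|\nabla J(x(t))\|^2/\omega,\ 1/k\big\}. \tag{12}
$$

*Compactness of $\mathcal S_\omega$.* Fix $g_0$ with $0<g_0<\liminf_{\|x\|\to\infty}\|\nabla J\|$, and consider the inequalities
$$
2C\lambda g_0^{1/q-1}<\sqrt\omega,\qquad (2C\lambda)^qk^{q-1}<\omega^{q-1/2}. \tag{13}
$$
Let $\omega^\star$ be the infimum of all $\omega>0$ satisfying (13) with $\lambda=\lambda_\infty$. It is zero if $\lambda_\infty=0$. Given $\omega>\omega^\star$, choose $\lambda>\lambda_\infty$ so that (13) still holds. Outside a sufficiently large ball,
$$
\|\nabla^2J\|\le\lambda\|\nabla J\|^{1/q}\le\lambda g_0^{1/q-1}\|\nabla J\|.
$$
By the first inequality in (13), $\log\|\nabla J\|$ changes by less than $\frac12$ within distance $R/\sqrt\omega$ of any sufficiently distant point $x$. For such $x$,
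$$
L_\omega(x)\le2\lambda\|\nabla J(x)\|^{1/q}\le2\lambda g_0^{1/q-1}\|\nabla J(x)\|.
$$
Now (13) gives $x\notin\mathcal S_\omega$. Hence $\mathcal S_\omega$ is compact.

*Iteration.* Take any $\bar J>\max_{\mathcal S_\omega}J^+$. The closed set $\mathcal N:=\{J^+\ge\bar J\}$ is disjoint from $\mathcal S_\omega$. It thus contains no critical point, and Assumption 3 gives $\gamma:=\inf_{\mathcal N}\|\nabla J\|>0$. Put $\delta:=\varepsilon\min\{k\gamma^2/\omega,1/k\}$.

A solution moves by at most $R/\sqrt\omega$ in one period. If $x(t)\notin\mathcal N$, it follows that $J(x(t+T))<\bar J$. If $x(t)\in\mathcal N$, inequality (12) applies. In both cases
$$
J(x(t+T))\le\max\{\bar J,\ J(x(t))-\delta\}.
$$
Since $J(x(t))\le J^+(x(t_0))$ on $[t_0,t_0+T]$, induction proves (5).

*Statement 1).* As $\omega$ increases, the compact sets $\mathcal S_\omega$ decrease, and their intersection is the critical set. Hence $\max_{\mathcal S_\omega}J^+$ tends to the largest critical value.

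*Statement 2).* Here $\|\nabla J\|\to\infty$, so $\lambda_\infty=0$. Let $g:=CL\omega^{-1/2}\max\{1,CkL/\omega\}^{q-1}$. Within distance $R/\sqrt\omega$ of $\mathcal S_\omega$, one has $\|\nabla J\|\le g+LR/\sqrt\omega\le2g$. Thus $\max_{\mathcal S_\omega}J^+\le\min J+2g^2/\mu$, which is smaller than (6).

*Statement 3).* For $q=1$, neither (13) nor $\mathcal S_\omega$ involves $k$. A disturbance bounded by $\bar d$ in (S) is bounded by $\bar d/\sqrt\omega$ in (2). With $\bar d:=\varepsilon\min\{k\gamma,\sqrt\omega\}$, it satisfies (3) whenever $x(t)\in\mathcal N$. The displacement per period remains at most $R/\sqrt\omega$, so the iteration is unchanged. ∎

**Proof of Proposition 1.** *Statement 1).* For any $N,\eta>0$, a linear cost can be chosen so that $\psi=kJ(x)$ satisfies $\psi'=NG(s,\psi)$, where
$$
G(s,\psi):=\cos(s+2\psi)+\cos(2s+\psi)-\eta\cos(3s+3\psi).
$$
Let $\psi_*(s):=s+\pi+\zeta(s)$ with $\zeta(s):=-2\eta\sin3s$. Uniformly in $s$,
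$$
\begin{aligned}
G(s,\psi_*)&=\cos(3s+2\zeta)-\cos(3s+\zeta)+\eta\cos(6s+3\zeta)\\
&=2\eta\sin^23s+\eta\cos6s+O(\eta^2)=\eta+O(\eta^2).
\end{aligned}
$$
Choose $\eta$ small and then $N$ large, so that $NG(s,\psi_*)>\psi_*'$ for all $s$. Every translate $\psi_*+2\pi m$, $m\in\mathbb Z$, is then a strict subsolution. Each solution starts above one of them, stays above it, and hence tends to $+\infty$.

*Statement 2).* With $y=\sqrt\omega\,x$, the normalized cost is $\Psi(y)=\frac{k}{2\omega}\|y\|^2$. It suffices to construct unbounded Lipschitz curves $y$ on $[0,\infty)$ for which $d:=y'-U(s,\Psi(y))$ is arbitrarily small.

Let $\bar\kappa:=(\kappa_1+\kappa_2)/2$. Let $\mathbf n$ be the unit vector along $\mathbf e_1/\sqrt{\kappa_1}-\mathbf e_2/\sqrt{\kappa_2}$, and let $\Pi:=I-\mathbf n\mathbf n^\top$. Then $\mathbf n^\top U(s,\psi)$ is a constant multiple of
$$
\sin(\bar\kappa s+\psi)\,\sin\big(\tfrac12(\kappa_2-\kappa_1)s\big).
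$$
For small $\tau>0$, let $\psi_\tau$ be the continuous function that equals $-\bar\kappa s$ on $[0,2\pi-\tau]$, is affine on $[2\pi-\tau,2\pi]$, and satisfies $\psi_\tau(s+2\pi)=\psi_\tau(s)+2\pi$.

The function $v(s):=U(s,\psi_\tau(s))$ is $2\pi$-periodic, and the factorization above gives $\mathbf n^\top v=O(\tau)$ uniformly. On $[0,2\pi-\tau]$ its components are $\sqrt{\alpha\kappa_j}\cos((\kappa_j-\bar\kappa)s)$. Each $2(\kappa_j-\bar\kappa)$ is a nonzero integer, so the mean $\bar v$ is $O(\tau)$.

For a large integer $N$, define
$$
z(s):=\int_0^s\Pi(v-\bar v)\,d\sigma,\qquad \rho:=\sqrt{\tfrac{2\omega}{k}(\psi_\tau+2\pi N)-\|z\|^2},\qquad y:=z+\rho\,\mathbf n .
$$
The function $z$ is periodic, and $\psi_\tau$ is Lipschitz and bounded below on $[0,\infty)$. Hence $\rho$ is well defined for large $N$, and $\sup|\rho'|\to0$ as $N\to\infty$.

By construction $\Psi(y)=\psi_\tau+2\pi N$, which tends to infinity with $s$, and $U(s,\Psi(y))=v$. Therefore
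$$
d=-(\mathbf n^\top v)\mathbf n-\Pi\bar v+\rho'\mathbf n .
$$
Taking $\tau$ small and then $N$ large makes $d$ as small as required. ∎

**Proof of Theorem 3.** The feedback is globally Lipschitz in $x$, and the origin is an equilibrium. Let $x(t_0)=x_0\ne0$, $r:=\omega^{-1/2}$ and $B_0:=B(t_0)$. Take $\Gamma\ge\max\{4,(2LR)^2\}$, so that $rLR\le\frac12$.

The substitution $x=x_0+r\|x_0\|B_0y$, $s=\omega t$, turns (7) into (2) with
$$
\Psi(y)=k\log\|x\|,\qquad d=\Big(\frac{\|x\|}{\|x_0\|}B_0^{-1}B(t)-I\Big)U+\frac{r}{\|x_0\|}B_0^{-1}f(t,x).
$$
For $y\in\mathcal B$ and $t\in[t_0,t_0+T]$, we have $\|x-x_0\|\le rLR\|x_0\|$ and $\|B_0^{-1}B(t)-I\|\le2\pi L^2r^2$. Also $\|\nabla^2\Psi\|\le4kr^2L^2$. Hence there is a $C_1$, depending only on $U$ and $L$, such that
$$
\|d\|\le C_1r,\qquad \|\nabla\Psi(y)-\nabla\Psi(0)\|\le C_1kr^2,\qquad kr/L\le M\le krL .
$$
Condition (3) therefore follows from
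$$
C_1Lr\le\varepsilon,\qquad C_1L\le\varepsilon k,\qquad C_1Lkr^2\le\varepsilon(kr/L)^{1/q}.
$$
The last inequality reads $L(C_1L/\varepsilon)^qk^{q-1}\le\omega^{q-1/2}$. For sufficiently large $\Gamma$, all three follow from (8).

In particular, $\|d\|\le1$ while $y\in\mathcal B$, so $y$ cannot leave $\mathcal B$ during the period. Theorem 1 gives
$$
\|x(t_0+T)\|\le e^{-\beta T}\|x_0\|,\qquad \sup_{[t_0,t_0+T]}\|x\|\le\tfrac32\|x_0\|. \tag{14}
$$
Since $e^{\beta T}\le e^{1/k}\le\frac43$, iterating (14) proves the claim. ∎

**Proof of Lemma 1.** On each interval $[t_m,t_{m+1}]$, the right-hand side of (7) grows at most linearly, so the solution exists there. Let $w^\star:=\max\{L^2,\Gamma^{2q-1}\}$.

If $w(t_m)\ge w^\star$ for some $m$, then (8) holds on all subsequent intervals. On each of them, (14) holds with $\beta=\varepsilon/(2\pi)$. Thus $x$ decays exponentially and $w$ is bounded. Otherwise $w(t_m)<w^\star$ for all $m$, and $w$ is again bounded.

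Consequently $t_m\to\infty$, the monotone function $w$ converges, and $\int_{t_0}^\infty\|x\|^2dt<\infty$. Both $\|u\|$ and $\|\dot x\|$ are bounded by a constant times $\|x\|$. Hence $\|x\|^2$ and its derivative are integrable, which gives $x\to0$ and $u\to0$. ∎

### 2. Proofs of Auxiliary Results

Under (E), we write
$$
p^\top U(s,\psi)=\operatorname{Re}\big(P(e^{\mathrm is})e^{\mathrm i\psi}\big),\qquad P(z):=\sum_j(p^\top c_j)z^{\kappa_j}.
$$
Then $P(0)=0$, and Assumption 1 gives $\|P\|_1\ge c_0\|p\|$ for some $c_0>0$.

Under (P), the phase $\phi:=s+\psi$ satisfies
$$
\phi'=1+g(\phi)+\xi,\qquad g(\phi):=p^\top U(\phi,0). \tag{15}
$$
For $p\ne0$, the trigonometric polynomial $g$ is nonzero and has mean zero.

**Proof of Lemma 2.** *Case (E).* Suppose that $\Delta\psi\ge0$. For $\lambda\ge0$, consider
$$
\chi'+\lambda=\operatorname{Re}\big(P(e^{\mathrm is})e^{\mathrm i\chi}\big),\qquad \chi(s_0)=\psi(s_0). \tag{16}
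$$
The increment $\Delta\chi$ is continuous in $\lambda$, nonnegative at $\lambda=0$, and negative for large $\lambda$. For some $\lambda\ge0$, equation (16) therefore has a smooth $2\pi$-periodic solution $\chi$.

Let $H$ be holomorphic in the unit disc $\mathbb D$ and smooth on its closure, with $\operatorname{Im}H(e^{\mathrm is})=\chi(s)$. Such a function is obtained from the Fourier series of $\chi$. With $v:=\operatorname{Re}H$,
$$
0\overset{(a)}=\int_I\operatorname{Re}(Pe^H)(e^{\mathrm is})\,ds\overset{(b)}=\int_Ie^v(\chi'+\lambda)\,ds\overset{(c)}=\iint_{\mathbb D}e^v\|\nabla v\|^2+\lambda\int_Ie^v\,ds .
$$
The three steps are justified as follows.

- (a) is the mean value property together with $P(0)=0$.
- (b) is equation (16) multiplied by $e^v$.
- (c) uses the Cauchy–Riemann relation $\chi'=\partial_rv$ on the circle and the divergence theorem. Since $v$ is harmonic, the Laplacian of $e^v$ is $e^v\|\nabla v\|^2$.

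Both terms on the right are nonnegative. Hence $\lambda=0$ and $H$ is constant, so $\chi$ is constant. By (16), the polynomial $e^{\mathrm i\chi}P$ has zero real part on the circle and is therefore constant. Since $P(0)=0$, it vanishes identically, contradicting $p\ne0$.

*Case (P).* If $1+g$ has a zero, then (15) has equilibria spaced $2\pi$ apart, and $\Delta\phi<2\pi$. Otherwise $1+g>0$, and the time needed to advance $\phi$ by $2\pi$ is
$$
\int_0^{2\pi}\frac{d\phi}{1+g(\phi)}>2\pi
$$
by the strict Jensen inequality. In both cases $\Delta\psi=\Delta\phi-2\pi<0$. ∎

**Proof of Lemma 3.** Put $E:=\sup|\xi|$.

*Case (P).* The functions $g/\|p\|$ form a compact set of nonzero trigonometric polynomials with mean zero. Hence there are $\eta,\ell>0$, independent of $p$, such that $g\le-\eta\|p\|$ on some interval of length $\ell$ and on its $2\pi$-translates.

If $\eta\|p\|>1+E$, equation (15) shows that $\phi$ cannot move upward through any part of these intervals. Thus $\Delta\phi\le2\pi-\ell$, that is, $\Delta\psi\le-\ell$. We may take $\varepsilon_1=\min\{\ell,\eta/2\}$ and $M_1=1+2/\eta$.

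*Case (E).* Put $\Lambda:=\|P\|_1^{1/l}$. We find an $\varepsilon_2>0$, depending only on $\kappa_l$, such that
$$
\kappa_l+E<\varepsilon_2\Lambda\quad\Longrightarrow\quad\Delta\psi\le-\pi/2 . \tag{17}
$$
Since $\Lambda\ge(c_0\|p\|)^{1/l}$, this proves the lemma.

We may assume that $P$ has no zero on the unit circle. Otherwise replace $P(z)$ by $P(\varrho z)$ with $\varrho$ close to $1$, and absorb the difference into $\xi$. This leaves $\psi$ unchanged and preserves the strict inequality in (17).

*Step 1: the argument of $P$.* Write $P(z)=\gamma z^\kappa\prod_{m=1}^N(z-z_m)$, where $\kappa\ge1$ and $\kappa+N\le\kappa_l$. Let $P(e^{\mathrm is})=\rho(s)e^{\mathrm i\theta(s)}$ with $\rho>0$ and $\theta$ smooth. Logarithmic differentiation gives
$$
\theta'=m_0+h,\qquad m_0:=\kappa+\frac N2,\qquad h(s):=\frac12\sum_{m=1}^N\frac{1-|z_m|^2}{|e^{\mathrm is}-z_m|^2}.
$$
Up to sign, each quotient is a Poisson kernel with integral $2\pi$. Hence
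$$
\int_I|h|\le\pi N,\qquad \int_I|\theta'|\le2\pi\kappa_l . \tag{18}
$$
With $\chi:=\psi+\theta-\pi/2$, equation (10) becomes $\psi'=-\rho\sin\chi+\xi$.

*Step 2: a corrected phase.* Let $\eta:=1/(4\kappa_l)$. Since $(2+\eta)\pi>2\pi$, there are a $\sigma>0$ and a continuous $2\pi$-periodic function $\varphi$ of mean one such that
$$
0\le\varphi\le2+\eta,\qquad \varphi(\chi)=0\ \text{ whenever }\sin\chi<\sigma .
$$
Let $\Phi$ be a primitive of $\varphi$. The function $\Phi(\chi)-\chi$ is periodic, and its oscillation is at most
$$
\int_0^{2\pi}\max\{\varphi-1,0\}\le\frac{1+\eta}{2+\eta}\int_0^{2\pi}\varphi\le\pi(1+\eta).
$$
Define $W:=\Phi(\chi)-\theta=\psi+\Phi(\chi)-\chi-\pi/2$. Then
$$
\Delta\psi\le\Delta W+\pi(1+\eta),\qquad W'=\varphi(\chi)\,(\theta'+\xi-\rho\sin\chi)-\theta' . \tag{19}
$$

*Step 3: exceptional times.* Let
$$
Z_1:=\{s\in I:\rho(s)<\Lambda\},\qquad Z_2:=\{s\in I:|\theta'(s)|>\sigma\Lambda/2\},\qquad Z:=Z_1\cup Z_2 .
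$$
For $l=1$, the set $Z_1$ is empty. For $l\ge2$ and $|Z_1|>0$, Lemma 4 gives $\Lambda^l\le(A/|Z_1|)^{l-1}\Lambda$, so $|Z_1|\le A/\Lambda$. By (18) and Markov's inequality, $|Z_2|\le4\pi\kappa_l/(\sigma\Lambda)$.

Thus $|Z|\le A'/\Lambda$ with $A':=A+4\pi\kappa_l/\sigma$. Set $\varepsilon_2:=\min\{\sigma/2,\pi/(12A')\}$.

*Step 4: integration.* Outside $Z$, either $\varphi(\chi)=0$ or $\rho\sin\chi\ge\sigma\Lambda\ge\theta'+\xi$. Hence $W'\le-\theta'\le-m_0+|h|$ there.

On $Z$, we use $\varphi(\chi)\sin\chi\ge0$, $|\varphi-1|\le1+\eta$ and $m_0\le\kappa_l$ to obtain
$$
W'\le(1+\eta)(m_0+|h|)+3E\le-m_0+(1+\eta)|h|+3(\kappa_l+E).
$$
Integrating over $I$, and using (18) and the hypothesis of (17), gives
$$
\Delta W\le-2\pi m_0+(1+\eta)\pi N+3A'\varepsilon_2\le-2\pi\kappa+\eta\pi N+\frac\pi4 .
$$
Finally, (19), $\kappa\ge1$ and $N+1\le\kappa_l$ yield
$$
\Delta\psi\le-\pi+\eta\pi(N+1)+\frac\pi4\le-\frac\pi2 . \qquad ∎
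$$

### 3. Proofs of Example Results

**Proof of Proposition 2.** Nonzero solutions of (9) keep their sign. The phase $\phi:=\omega t+\log(\frac12x^2)$ satisfies Adler's equation
$$
\dot\phi=\omega+2a+2b\operatorname{sgn}(x(t_0))\sqrt{\omega k}\,\cos\phi . \tag{20}
$$

*Statement 1).* Let $\Omega:=\omega-2\beta$. If $\Omega>0$, separation of variables shows that $\phi$ increases by $2\pi$ in time $2\pi/\Omega$. If $\Omega=0$, then $\phi$ stays between two equilibria at distance at most $2\pi$. In both cases
$$
|\phi(t)-\phi(t_0)-\Omega(t-t_0)|\le2\pi ,
$$
which is the stated estimate. The condition $\beta>0$ is equivalent to $(\omega+2a)^2-4b^2k\omega<\omega^2$, that is, to $b^2k>a+a^2/\omega$.

*Statement 2).* Equation (20) remains valid for varying $k$. Suppose that $4b^2\omega k(t_1)>(\omega+2a)^2$ at some time $t_1$. From then on, $\dot\phi<0$ whenever $b\operatorname{sgn}(x(t_0))\cos\phi=-|b|$. Hence $\phi(t)\le\phi(t_1)+2\pi$, and
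$$
x(t)^2\le e^{2\pi}x(t_1)^2e^{-\omega(t-t_1)} .
$$
This makes $k$ bounded. If no such $t_1$ exists, $k$ is bounded as well.

It follows that $|\dot x|$ is bounded by a constant times $|x|$, so the solution exists for all $t\ge t_0$. The monotone function $k$ converges. Both $x^2$ and its derivative are integrable, and therefore $x(t)\to0$. ∎
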